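\documentclass[journal,twocolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{A Short Proof of the False Alarm Bound for Score-Based Change Detection in Markov Transition Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the truncated score-based CUSUM procedure of Chen, Banerjee, and Tarokh for detecting a change in a Markov transition kernel. Their main theorem is an exponential lower bound on the mean time to false alarm, obtained from Hoeffding's inequality for Markov chains and a union bound over all windows. We give a short, self-contained proof that needs neither tool. The idea is to weight the exponential of the CUSUM statistic by an affine function of a solution of Poisson's equation. The inequality $1+x\le e^x$ then shows that the weighted statistic gains at most a constant per step in expectation, and the theorem follows by summing. The hypotheses are unchanged, and the resulting bound is stronger. Their detection delay bound follows in the same way, in a non-asymptotic form.
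\end{abstract}

\section{Introduction}

A change detector watches a stream of data and must raise an alarm soon after the law of the stream changes, but only rarely before. Quickest change detection (QCD) is the study of this trade-off~\cite{tnb}. Its standard tool is Page's Cumulative Sum (CUSUM) algorithm~\cite{page}, which accumulates log-likelihood ratios. When likelihoods cannot be evaluated, differences of Hyv\"arinen scores~\cite{hyvarinen} can be accumulated instead~\cite{wu}.

Chen, Banerjee, and Tarokh~\cite{cbt} carried the score-based method over to Markov data. Their main result~\cite[Theorem VI.2]{cbt} states that the truncated procedure $T(b)$, with threshold $b>\mu$, has mean time to false alarm
\begin{equation}
\E_\infty[T(b)]\ge \frac{2\sqrt2}{3}\exp\left(\frac{4\delta(b-\mu)}{\mu^2}\right).
\label{eq:source}
\end{equation}
Here $-\delta$ is the pre-change mean of the increments, and $\mu$ is the mixing constant in~\eqref{eq:mu} below. They also bound the detection delay~\cite[Theorem VII.1]{cbt}. Their proofs follow H.~Chen, Tang, and Gupta~\cite{ctg} and Xian, Han, and Yu~\cite{xian}, and rest on the Hoeffding inequality of Glynn and Ormoneit~\cite{go}.

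Several other works treat nearby problems. Zhang et al.~\cite{zhang} bound the false alarm time of a block-based CUSUM for Markov data by combining a concentration inequality with a decomposition into excursions. Cooper and Meyn~\cite{cooper} analyze CUSUM with general increments asymptotically, through large deviations and renewal theory. Kachaiev~\cite{kachaiev} gives a short proof of Hoeffding's inequality for chains with a spectral gap, which concerns a sum over one fixed window.

In contrast, we estimate no tail probability. We bound the one-step drift of a single function of the CUSUM statistic and the current state. The methods behind this are classical. Solving Poisson's equation under Doeblin's condition is standard~\cite{mt}, and is also the first step in~\cite{go}. Correcting a Lyapunov function by such a solution is the perturbed test function method~\cite{bp,kushner}, and exponential test functions have been combined with Poisson's equation for Markov-modulated queues~\cite{hg}. Passing from a bounded drift to a long run length is the usual argument for the Shiryaev--Roberts statistic~\cite{pollak,tnb}. What we add is the observation that, for this problem, the first-order correction satisfies the required inequality exactly, with no remainder to estimate, and with constants good enough for~\eqref{eq:source}.

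This paper provides:
\begin{itemize}
\item A proof of~\eqref{eq:source} from a geometric series, the inequality $1+x\le e^x$, and a telescoping sum. It relies on none of the results cited above.
\item A stronger false alarm bound, valid for every positive threshold and every initial distribution.
\item A non-asymptotic delay bound that implies the one in~\cite{cbt}.
\end{itemize}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:algorithm} recalls the procedure. Section~\ref{sec:FA} proves the false alarm bound and compares the proof with the earlier one. Section~\ref{sec:delay} treats the delay.

\section{Change Point Model}
\label{sec:model}

We work in the setting of~\cite{cbt}. Let $P$ and $Q$ be Markov kernels on a measurable space $\mathbb X$, with stationary distributions $\pi_p$ and $\pi_q$. Given the past, the observation $X_n$ has law $P(X_{n-1},\cdot)$ for $n<\nu$ and law $Q(X_{n-1},\cdot)$ for $n\ge\nu$. We allow $X_0$ to have any distribution. We write $\E_\nu$ for expectation when the change point is $\nu$, with $\nu=\infty$ meaning no change, and set $\F_n\triangleq\sigma(X_0,\dots,X_n)$.

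For a kernel $K$, a measure $\pi$, and a bounded measurable function $g$, let $Kg(z)\triangleq\int g(z')K(z,dz')$, $\pi(g)\triangleq\int g\,d\pi$, and $\|g\|\triangleq\sup|g|$. We say that $K$ has \emph{Doeblin constants} $(l,\lambda)$, where $l\ge1$ is an integer and $0<\lambda\le1$, if some probability measure $\phi$ satisfies
\[
K^l(z,\cdot)\ge\lambda\phi(\cdot)\quad\text{for every state }z.
\]

\begin{assumption}[Doeblin's Condition]
\label{ass:doeblin}
Each of the kernels $P$ and $Q$ has Doeblin constants.
\end{assumption}

Without a change, the pairs $B_n\triangleq(X_{n-1},X_n)$, $n\ge1$, form a Markov chain. We denote its kernel by $\tilde P$ and its stationary distribution by $\tilde\pi_p(dx,dy)=\pi_p(dx)P(x,dy)$. We define $\tilde Q$ and $\tilde\pi_q$ from $Q$ in the same way.

\begin{remark}
The pair kernels also have Doeblin constants, as noted in~\cite{ctg,cbt}. Indeed, if $P^l(y,\cdot)\ge\lambda\phi(\cdot)$ for all $y$, then $l+1$ steps from $(x,y)$ the pair has law
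\[
P^l(y,dx')P(x',dy')\ge\lambda\,\phi(dx')P(x',dy').
\]
\end{remark}

\section{Score-Based Change Detection}
\label{sec:algorithm}

\subsection{Truncated Stopping Rule}

Let $p(y|x)$ and $q(y|x)$ be the transition densities of $P$ and $Q$. The procedure of~\cite{cbt} uses the conditional Hyv\"arinen score
\[
S_H(y,x;p)\triangleq\tfrac12\|\nabla_y\log p(y|x)\|_2^2+\Delta_y\log p(y|x)
\]
through the difference $s(x,y)\triangleq S_H(y,x;p)-S_H(y,x;q)$. Its increment is $f\triangleq\varphi\circ s$, where $\varphi$ clips its argument to an interval $[-M,M]$. Our $\|f\|$ is written $\|\varphi\|$ in~\cite{cbt}. The proofs below apply to any bounded measurable $f$.

The statistic and the stopping time with threshold $b>0$ are
\begin{align*}
W_n&\triangleq\max_{1\le k\le n}\sum_{i=k}^n f(B_i),\\
T=T(b)&\triangleq\inf\{n\ge1:W_n\ge b\}.
\end{align*}

\subsection{Recursion and Telescoping}

With $W_0\triangleq0$ and $w^+\triangleq\max(w,0)$, the statistic obeys Page's recursion
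\begin{equation}
W_n=W_{n-1}^++f(B_n),\qquad n\ge1.
\label{eq:recursion}
\end{equation}
Suppose that $\{Y_n\}_{n\ge1}$ is adapted and integrable, and that $\E[Y_{n+1}\mid\F_n]\le Y_n+a$ for all $n\ge1$ and some real $a$. Then, for every $N\ge1$,
\begin{equation}
\E[Y_{T\wedge N}]\le\E[Y_1]+a\,\bigl(\E[T\wedge N]-1\bigr).
\label{eq:telescope}
\end{equation}
To see this, take expectations in
\[
Y_{T\wedge N}=Y_1+\sum_{n=1}^{N-1}\mathbf 1_{\{T>n\}}(Y_{n+1}-Y_n)
\]
and use $\{T>n\}\in\F_n$.

\section{Analysis of False Alarms}
\label{sec:FA}

The increments have negative mean in stationarity, but their conditional mean given the past may be positive. Poisson's equation supplies a bounded correction for this.

\subsection{Poisson's Equation for Markov Chains}

The following lemma is standard~\cite{go,mt}, and we include its proof.

\begin{lemma}[Bounded Solution of Poisson's Equation]
\label{lem:poisson}
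Let $K$ be a Markov kernel with Doeblin constants $(l,\lambda)$ and stationary distribution $\pi$. For every bounded measurable $f$ there is a measurable $h$ such that
\[
h-Kh=f-\pi(f),\qquad 0\le h\le\frac{2l\|f\|}{\lambda}.
\]
\end{lemma}

\begin{proof}
Write $\osc g\triangleq\sup g-\inf g$. Applying $K$ does not increase the oscillation. Also $\osc K^lg\le(1-\lambda)\osc g$, because $K^l-\lambda\phi$ is a nonnegative kernel of mass $1-\lambda$ and $\phi(g)$ is a constant. Hence
\[
\sum_{j\ge0}\osc K^jf\le2\|f\|\sum_{j\ge0}(1-\lambda)^{\lfloor j/l\rfloor}=\frac{2l\|f\|}{\lambda}.
\]
Since $\pi(K^jf)=\pi(f)$, we have $\|K^jf-\pi(f)\|\le\osc K^jf$. Thus $g\triangleq\sum_{j\ge0}(K^jf-\pi(f))$ converges uniformly, satisfies $g-Kg=f-\pi(f)$, and has $\osc g\le2l\|f\|/\lambda$. Take $h=g-\inf g$.
\end{proof}

\subsection{Exponential Lower Bound via One-Step Drift}

\begin{theorem}[Mean Time to False Alarm]
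\label{thm:FA}
Let $(\tilde l,\tilde\lambda)$ be any Doeblin constants of $\tilde P$, suppose that $\tilde\pi_p(f)=-\delta<0$, and let
\begin{equation}
\mu\triangleq\frac{2(\tilde l+1)\|f\|}{\tilde\lambda}.
\label{eq:mu}
\end{equation}
Then, for every $b>0$,
\begin{equation}
\E_\infty[T(b)]\ge\exp\left(\frac{\delta(b-\mu)}{\mu\|f\|}\right).
\label{eq:main}
\end{equation}
In particular, since $\mu\ge4\|f\|$ and $2\sqrt2/3<1$, the bound~\eqref{eq:source} holds for every $b>\mu$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:poisson} gives $h$ with $h-\tilde Ph=f+\delta$ and $0\le h\le\mu$. Define
\[
\theta\triangleq\frac{\delta}{\mu\|f\|},\qquad u\triangleq1+\theta h,\qquad v\triangleq\tilde Pu.
\]
Both $u$ and $v$ take values in $[1,e^{\theta\mu}]$. The choice of $\theta$ gives $\theta fh\le\delta$, so
\begin{align}
v=u-\theta(f+\delta)&\le u-\theta(f+\theta fh)\notag\\
&=(1-\theta f)u\le e^{-\theta f}u.
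\label{eq:key}
\end{align}

Let $V_n\triangleq e^{\theta W_n}v(B_n)$, which is bounded for each $n\ge1$. By~\eqref{eq:recursion} and~\eqref{eq:key}, $V_n\le e^{\theta W_{n-1}^+}u(B_n)$. Therefore $V_1\le e^{\theta\mu}$ and
\[
\E_\infty[V_{n+1}\mid\F_n]\le e^{\theta W_n^+}v(B_n)\le V_n+e^{\theta\mu},
\]
where the last step uses $e^{\theta w^+}\le e^{\theta w}+1$.

Since $V_n\ge0$, and $V_T\ge e^{\theta b}$ when $T<\infty$, inequality~\eqref{eq:telescope} yields
\[
e^{\theta b}\,\Prob_\infty(T\le N)\le\E_\infty[V_{T\wedge N}]\le e^{\theta\mu}\,\E_\infty[T].
\]
If $\E_\infty[T]=\infty$, there is nothing to prove. Otherwise $\Prob_\infty(T\le N)\to1$ as $N\to\infty$, and~\eqref{eq:main} follows.
\end{proof}

\subsection{Comparison with the Earlier Proof}

Written out in full, the proof of~\eqref{eq:source} in~\cite{cbt} has two stages. The first, imported from~\cite{go}, solves Poisson's equation, decomposes a window sum into a martingale and boundary terms, applies Hoeffding's lemma to each martingale difference, and optimizes a Chernoff bound. The second makes this estimate uniform in the window length, takes a union bound over the $N(N+1)/2$ windows up to time $N$, sums over $N$, and optimizes the point at which that sum is cut off.

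Our proof keeps only the solution of Poisson's equation. The pointwise inequality~\eqref{eq:key} replaces the rest of the first stage, so even the scalar Hoeffding lemma is not needed. The telescoping sum replaces the second stage, because the recursion~\eqref{eq:recursion} already accounts for all windows.

\begin{remark}
The exponent in~\eqref{eq:main} is $(\tilde l+1)/(2\tilde\lambda)$ times the exponent in~\eqref{eq:source}. Its slope in $b$ is inversely proportional to the mixing scale $(\tilde l+1)/\tilde\lambda$, rather than to the square of that scale. This matches the dependence on the mixing time in Paulin's concentration inequalities~\cite{paulin}.
\end{remark}

\section{Analysis of Detection Delay}
\label{sec:delay}

After the change, we add the correction $h$ to the statistic itself. This is the argument behind Wald's identity for Markov chains~\cite{moustakides}; see~\cite{sethi} for a recent use in sequential testing.

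\begin{theorem}[Mean Detection Delay]
\label{thm:delay}
Suppose that $I\triangleq\tilde\pi_q(f)>0$, and define $\mu_q$ by~\eqref{eq:mu} using Doeblin constants of $\tilde Q$. Then, for every $b>0$,
\begin{equation}
\E_1[T(b)]\le1+\frac{b+\mu_q}{I}.
\label{eq:delay}
\end{equation}
In particular, with $n_0\triangleq\lfloor(b+\mu)/I\rfloor$, we recover the bound $\E_1[T(b)]\le1+n_0(1+o(1))$ of~\cite{cbt} as $b\to\infty$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:poisson} gives $h$ with $f+\tilde Qh=h+I$ and $0\le h\le\mu_q$. Let $U_n\triangleq W_{n-1}^++h(B_n)$. By $W_n^+\ge W_n$ and~\eqref{eq:recursion},
\begin{align*}
\E_1[U_{n+1}\mid\F_n]&\ge W_{n-1}^++f(B_n)+\tilde Qh(B_n)\\
&=U_n+I.
\end{align*}
For $1\le n\le T$ we have $0\le U_n\le b+\mu_q$. Applying~\eqref{eq:telescope} to $Y_n=-U_n$ with $a=-I$ gives
\[
I\,\bigl(\E_1[T\wedge N]-1\bigr)\le b+\mu_q.
\]
Letting $N\to\infty$ proves~\eqref{eq:delay}. Its right-hand side is at most $n_0+2+(\mu_q-\mu)/I=n_0+O(1)$, which gives the last claim.
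\end{proof}

\begin{remark}
A single symbol $\mu$ serves for both kernels in~\cite{cbt}. The last claim holds whether $n_0$ is defined with $\mu$ or with $\mu_q$.
\end{remark}

\section{Conclusion}

Both guarantees of~\cite{cbt} for the truncated score-based CUSUM follow from one-step drift inequalities. Doeblin's condition is used only to bound a solution of Poisson's equation. With that solution as a correction, the exponential of the statistic has bounded upward drift before the change, and the statistic itself has drift at least $I$ after it. No concentration inequality is needed, and both bounds become stronger.

\end{document}
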